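# The Price of Random Projections in Nonnegative Sparse Regression with Self Dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

Gillis and Luce proposed a convex self dictionary model for near-separable nonnegative matrix factorization that needs no column normalization. They asked how robust it remains after a random projection of the data. We answer this question for $m$-by-$n$ matrices whose $r$ basis columns, once normalized, lie at Euclidean distance at least $\gamma$ from the cone of the other columns. A Gaussian projection to $\mathcal O(r^2\gamma^{-2}\ln n)$ dimensions preserves robustness, and we show that the factor $r^2$ is unavoidable. For large $r$, for $\gamma$ at most an inverse polylogarithm of $r$, and for $m$ a large power of $r/\gamma$, the worst-case threshold is $(2+o(1))\,r^2\gamma^{-2}\ln n$. Below it, arbitrarily faint columns push basis columns out of the support of every optimal solution, for every penalty parameter. For signed data, the lower bound extends, up to a factor $\mathcal O(\ln(r/\gamma))$, to every linear map drawn independently of the data. Finally, appending the row of column $\ell_1$ norms reduces the dimension to $\mathcal O(\gamma^{-2}\ln n)$, provided that the basis columns also fit this row.

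**Keywords.** Nonnegative matrix factorization, separability, self dictionary, random projection, lower bounds.

## 1 Introduction

A matrix $M\in\mathbb R^{m,n}$ is near-separable if $M\approx M(:,\mathcal K)H$ for a nonnegative matrix $H$ and a small set $\mathcal K$ of $r$ indices [2]. Finding these *basis columns* is a standard step in hyperspectral unmixing and topic modeling. When $m$ is large, it is tempting to replace $M$ by $SM$, where $S\in\mathbb R^{k,m}$ is random and $k\ll m$. This paper determines how large $k$ must be when $\mathcal K$ is then sought by sparse regression.

### 1.1 Self Dictionary and Random Projections

Building on [5, 12, 13, 16], Gillis and Luce [17] minimize $\frac12\|M-MX\|_F^2+\mu\operatorname{trace}(X)$ over

$$\Omega=\{X\in\mathbb R_+^{n,n}\mid X_{ii}\le 1,\ w_iX_{ij}\le w_jX_{ii}\ \forall i,j\},\qquad w_j=\|M(:,j)\|_1. \tag{1}$$

The set $\mathcal K$ is read off from the largest diagonal entries or rows of $X$. Their fast gradient method costs $\mathcal O(mn^2)$ operations per iteration. They suggest random projections to lower this cost, and leave the robustness of the combination open. The projected model is

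$$\min_{X\in\Omega}\ \tfrac12\|SM-SMX\|_F^2+\mu\operatorname{trace}(X),\qquad \mu>0. \tag{2}$$

The weights $w$ are those of $M$ unless stated otherwise. We call $S$ *Gaussian* if its entries are independent $\mathcal N(0,1/k)$ variables.

We assume that $M$ has no zero column, and write $a_j=M(:,j)/w_j$. Distances and unmarked norms are Euclidean, and $t_+=\max(t,0)$.

**Definition 1.** The matrix $M$ is *$(\gamma,\epsilon)$-separable* with basis $\mathcal K$, $|\mathcal K|=r$, if

- (a) some $X^0\in\Omega$ with zero rows outside $\mathcal K$ satisfies $\|M-MX^0\|_F\le\epsilon$;
- (b) for $l\in\mathcal K$, the vector $a_l$ is at distance at least $\gamma>0$ from the cone of the other $n-1$ columns;
- (c) $w_l\ge1$ for $l\in\mathcal K$.

Condition (b) combines conical robustness with the absence of duplicated basis columns, the two hypotheses of [17, Th. 3]. It forces $\gamma\le1$. Condition (c) fixes the scale.

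We measure recovery by $\operatorname{err}(X)=\|\operatorname{diag}(X)-\mathbf 1_{\mathcal K}\|_1$. If $\operatorname{err}(X)<1$, the $r$ largest diagonal entries identify $\mathcal K$. Without projection, every optimal solution satisfies

$$\operatorname{err}(X)\le \frac{2r\mu}{\gamma^2}+\frac{2\epsilon^2}{\mu}, \tag{3}$$

which equals $4\sqrt r\,\epsilon/\gamma$ for $\mu=\epsilon\gamma/\sqrt r$; see Section 2. We ask for which $k$ such a bound survives the projection.

### 1.2 Related Work

Random projections are used to locate extreme points in [3, 4, 8, 11]. By the Johnson–Lindenstrauss lemma, $\mathcal O(\gamma^{-2}\ln n)$ dimensions keep each $a_l$, $l\in\mathcal K$, a vertex of the normalized data. Sufficient dimensions are also known for constrained least squares [22], linear constraints [10, 24] and subspace clustering [19]. We know of no earlier lower bound for (2).

Our lower bounds use two known ideas. The first is that many random vectors represent any vector with small $\ell_1$ norm [18], a fact applied to outliers in [23]. The second is the use of Alon's rank bound [1] against linear sketches [21]. The new point is that in (2) all $r$ basis columns can share one such representation, and the trace pays for it only once.

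### 1.3 Contribution and Outline of the Paper

- In Section 2, we prove that a Gaussian $S$ with about $2r^2\gamma^{-2}\ln(rn)$ rows preserves (3) up to constant factors.
- In Section 3, we construct matrices for which this dimension is necessary, including the constant $2$. They require $\gamma$ to be at most of order $(\log r)^{-5}$ and $m$ to be a large power of $r/\gamma$, and they contain many columns of small norm. We also treat arbitrary distributions of $S$ and, in a range of $k$ and $\mu$, weights computed after the projection.
- In Section 4, we show that one additional row removes the factor $r^2$.

## 2 Robustness after a Gaussian Projection

Put $b_j=Sa_j$, $x_i=X_{ii}$ and $Y_{ij}=w_iX_{ij}/w_j$. Then (2) becomes

$$\min\ \tfrac12\sum_j w_j^2\|\rho_j\|^2+\mu\sum_i x_i\quad\text{s.t.}\quad 0\le Y_{ij}\le Y_{ii}=x_i\le1,$$

where $\rho_j=b_j-\sum_iY_{ij}b_i$. Given an optimal solution, define

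$$u_j=w_j^2\rho_j/\mu,\qquad \varphi(y)=\sum_j\langle u_j,y\rangle_+ .$$

The function $\varphi$ is subadditive and positively homogeneous. The next two lemmas hold for arbitrary vectors $b_j$.

**Lemma 1.** *Every optimal solution satisfies the following.*

- *(i) $w_j^2\|\rho_j\|^2\le\mu(1-x_j)$ for all $j$.*
- *(ii) For $i\ne j$, $\langle u_j,b_i\rangle>0$ implies $Y_{ij}=x_i$, and $\langle u_j,b_i\rangle<0$ implies $Y_{ij}=0$.*
- *(iii) $x_i<1$ implies $\varphi(b_i)\le1$, and $x_i>0$ implies $\varphi(b_i)\ge1$.*

*Proof.* Replacing $Y(:,j)$ by $(1-t)Y(:,j)+te_j$ is feasible for $t\in[0,1]$. The objective has derivative $\mu(1-x_j)-w_j^2\|\rho_j\|^2$ at $t=0$, which gives (i). For $i\neq j$, the derivative with respect to $Y_{ij}$ is $-\mu\langle u_j,b_i\rangle$, which gives (ii).

Next, $\langle u_i,b_i\rangle\ge0$. If $x_i=1$, this holds because $\rho_i=0$ by (i). Otherwise it follows from (ii), since
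$$(1-x_i)\langle\rho_i,b_i\rangle=\|\rho_i\|^2+\sum_{l\ne i}Y_{li}\langle\rho_i,b_l\rangle\ge0.$$
If $x_i<1$, we may raise $x_i$ and all $Y_{ij}$ with $\langle u_j,b_i\rangle>0$ at unit rate. The derivative is $\mu(1-\varphi(b_i))$. If $x_i>0$, we may multiply row $i$ by $1-t$. The derivative is $\mu x_i(\varphi(b_i)-1)$. Both derivatives are nonnegative, which gives (iii). ∎

**Lemma 2.** *Let $M$ be $(\gamma,\epsilon)$-separable, let $\delta\in(0,1]$, and let the residual of $X^0$ in (2) have Frobenius norm at most $\bar\epsilon$. Suppose that for each $l\in\mathcal K$ there is a vector $v_l$ with $\|v_l\|\le V$ and*
$$\langle v_l,b_l\rangle=1,\qquad \langle v_l,b_i\rangle\le0\ \ (i\in\mathcal K\setminus\{l\}),\qquad \langle v_l,b_i\rangle\le\frac{1-\delta}r\ \ (i\notin\mathcal K).$$
*Then every optimal solution has $\operatorname{err}(X)\le 2r\mu V^2/\delta^2+2\bar\epsilon^2/(\delta\mu)$.*

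*Proof.* Let $D=\sum_{l\in\mathcal K}(1-x_l)$ and $\tau=\sum_{i\notin\mathcal K}x_i$. Comparison with $X^0$ gives $\tau\le D+\bar\epsilon^2/(2\mu)$. Applying $v_l$ to $\rho_l$ and using Lemma 1(i),
$$1-x_l\le V\sqrt{\mu(1-x_l)}+\frac{1-\delta}r\,\tau\le\frac\delta2(1-x_l)+\frac{\mu V^2}{2\delta}+\frac{1-\delta}r\,\tau .$$
Summing over $l$ yields $D\le r\mu V^2/\delta^2+(1-\delta)\bar\epsilon^2/(\delta\mu)$. Finally, $\operatorname{err}(X)=D+\tau\le2D+\bar\epsilon^2/(2\mu)$. ∎

By Definition 1(b) and separation, there are vectors $f_l\in\mathbb R^m$ with

$$\langle f_l,a_l\rangle=1,\qquad\langle f_l,a_i\rangle\le0\ \ (i\ne l),\qquad\|f_l\|\le1/\gamma. \tag{4}$$

Taking $S=I$, $v_l=f_l$ and $\delta=1$ in Lemma 2 proves (3).

For a Gaussian $S$ and a fixed subspace $E$, we use two standard facts.

**(G1)** The singular values of $S$ on $E$ lie within $(\sqrt{\dim E}+\lambda)/\sqrt k$ of $1$, each side failing with probability at most $e^{-\lambda^2/2}$ [9]. For a fixed $y$, the bound $\|Sy\|\le(1+\lambda/\sqrt k)\|y\|$ fails with at most the same probability.

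**(G2)** Let $S$ have least singular value $s_{\min}>0$ on $E$. Each $f\in E$ has a unique *lift* $v\in SE$ such that $\langle v,Sy\rangle=\langle f,y\rangle$ on $E$, and $\|v\|\le\|f\|/s_{\min}$. The restrictions of $S$ to $E$ and $E^\perp$ are independent. Hence, for any fixed $y$ and conditionally on $S|_E$, the difference $\langle v,Sy\rangle-\langle f,y\rangle$ is a centered normal variable with standard deviation $\|v\|\operatorname{dist}(y,E)/\sqrt k$.

**Theorem 1.** *Let $M$ be $(\gamma,\epsilon)$-separable, and let $\nu\le1$ be the largest distance from a vector $a_j$ to the span of the basis columns. Let $\delta,\eta\in(0,1)$ and $L=\ln(4rn/\eta)$. If $S$ is Gaussian and*
$$\sqrt k\ \ge\ \frac{r\nu\sqrt{2L}}{(1-\delta)\gamma}+2\sqrt{2r}+2\sqrt{2L},$$
*then with probability at least $1-\eta$, for every $\mu>0$, every optimal solution of (2) satisfies*
$$\operatorname{err}(X)\le\frac{8r\mu}{\delta^2\gamma^2}+\frac{8\epsilon^2}{\delta\mu}.$$

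*Proof.* Let $E$ be spanned by the $a_l$ and $f_l$, $l\in\mathcal K$. By (G1), except with probability $e^{-L}$,
$$s_{\min}\ge1-(\sqrt{2r}+\sqrt{2L})/\sqrt k\ge\tfrac12.$$
Let $v_l$ be the lift of $f_l$, so that $\|v_l\|\le2/\gamma$. For $i\in\mathcal K$ we have $\langle v_l,b_i\rangle=\langle f_l,a_i\rangle$. For $i\notin\mathcal K$, (4) and (G2) give
$$\langle v_l,b_i\rangle\le\frac{\nu\sqrt{2L}}{\gamma\, s_{\min}\sqrt k}\le\frac{1-\delta}{r},$$
except with probability $e^{-L}$ for each pair $(l,i)$. Moreover, $S$ at most doubles the norm of a given column of $M-MX^0$, except with probability $e^{-k/2}\le e^{-L}$. There are at most $4rn$ exceptional events. Lemma 2 with $V=2/\gamma$ and $\bar\epsilon=2\epsilon$ completes the proof. ∎

**Remark 1.** If $w_j\ge1$ for all $j$, then $\nu\le\epsilon$. At low noise, the factor $r^2/\gamma^2$ can therefore only come from columns of small norm. These are the columns for which one wishes to avoid normalization. They arise from background pixels, and from outliers under the cluster-size scaling of [17, Sec. 4.2]. They weigh almost nothing in the residual, but the constraints (1) let them serve in the dictionary at full strength.

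## 3 Lower Bounds on the Dimension

### 3.1 A Perfectly Conditioned Example

The factor $r^2$ already appears for a diagonal matrix.

**Proposition 1.** *Let $M=\operatorname{diag}(I_r,\sigma I_q)$ with $\sigma>0$, which is $(1,\epsilon)$-separable for $\epsilon=\sigma\sqrt q$. Let $S$ be Gaussian with $2\ln(10n)\le k\le10^{-5}q$. With probability at least $4/5$, for every $\mu\ge2\epsilon^2$, every optimal solution of (2) has $\operatorname{err}(X)\ge r-6\sqrt k-1$.*

*Proof.* The vectors $g_i=\sqrt k\,Se_i$, $i>r$, are standard normal. Symmetrization and contraction [20] give
$$\mathbb E\sup_{\|v\|\le1}\Big(\frac{\|v\|}{\sqrt{2\pi}}-\frac1q\sum_{i>r}\langle v,g_i\rangle_+\Big)\le2\sqrt{k/q}.$$
By Markov's inequality, with probability at least $9/10$ we have $\frac1q\sum_{i>r}\langle v,g_i\rangle_+\ge\frac13$ for all unit vectors $v$. The set $\sum_{i>r}[0,6\sqrt k/q]\,Se_i$ then contains the ball of radius $2$. By (G1), with probability at least $9/10$ this ball contains every $Se_j$.

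Hence $x_i=6\sqrt k/q$ for $i>r$ and $x_l=0$ for $l\le r$ allow an exact representation of all basis columns. The other columns leave a squared residual of at most $4\epsilon^2$. Every optimal solution therefore has trace at most $6\sqrt k+1$. ∎

A small trace does not by itself exclude that the basis columns keep the largest diagonal entries. The next results show that their rows can vanish.

### 3.2 Vanishing Rows and the Sharp Threshold

Let $N(X)$ be the number of nonzero rows of $X$ with index in $\mathcal K$. A postprocessing that selects among the nonzero rows finds at most $N(X)$ basis columns. Throughout this subsection, $d$ is an integer and

$$d\ge10,\qquad r\le2^d,\qquad 0<\gamma\le\frac1{2d^5},\qquad k_*=\frac{2r^2\ln m}{\gamma^2}. \tag{5}$$

**Theorem 2.** *Assume (5), and let $\epsilon>0$ be arbitrary.*

*(a) There is an absolute constant $c>0$ with the following property. Let $m\ge(r/\gamma)^2$, and let $S$ be a random $k$-by-$m$ matrix with any distribution, where*
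$$k\le c\,\frac{r^2}{\gamma^2}\cdot\frac{\ln m}{\ln(r/\gamma)}.$$
*Then there is a $(\gamma,\epsilon)$-separable $M\in\mathbb R^{m,n}$ with $n\le2m^2$ such that, with probability at least $4/5$, $N(X)\le r/2$ for every $\mu>0$ and every optimal solution of (2).*

*(b) For each $\delta\in(0,1)$ there is a constant $C$ with the following property. Let $d\ge C$ and $m\ge(r/\gamma)^C$, and let $S$ be Gaussian with $k\le k_*$. Then there is a $(\gamma,\epsilon)$-separable $M\in\mathbb R^{m,n}$ with $n\le m^{1+\delta}$ such that, with probability at least $4/5$,*
$$N(X)\le(1+\delta)\,r\sqrt{k/k_*}+1$$
*for every $\mu>0$ and every optimal solution of (2).*

*Proof.* See Appendix A. ∎

Let $r\to\infty$ and $\ln m/\ln(r/\gamma)\to\infty$ under (5). Then $\ln(rn)\sim\ln n\sim\ln m$ for the matrices in (b). Theorems 1 and 2(b) thus place the worst-case Gaussian threshold at
$$k=(2+o(1))\,r^2\gamma^{-2}\ln n .$$
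By (3), the same matrices are recovered without projection, to any accuracy, once $\epsilon$ is small.

Theorem 2 uses signed matrices and the weights of the original data. In a range of $k$ and $\mu$, neither feature is needed.

**Theorem 3.** *For each $\delta\in(0,1)$ there is a constant $C$ with the following property. Assume (5), $d\ge C$, $r>8d+4$ and $m\ge(r/\gamma)^C$, and let $\epsilon>0$. There is a nonnegative $(\gamma,\epsilon)$-separable $M\in\mathbb R_+^{m,n}$ with $n\le m^{1+\delta}$ such that, if $S$ is Gaussian and $Cd^8\ln m\le k\le k_*$, then with probability at least $4/5$,*
$$N(X)\le(1+\delta)\,r\sqrt{k/k_*}+8d+4$$
*for every $\mu\in[C\epsilon^2,\,1/(Cd^6)]$ and every optimal solution of (2). This holds both for $w_j=\|M(:,j)\|_1$ and for $w_j=\|SM(:,j)\|_1$.*

*Proof.* See Appendix B. ∎

This range of $\mu$ contains every value for which the right-hand side of (3) is at most $2/C$.

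### 3.3 The Construction

Consider the pyramid
$$P=\{(t,h)\in\mathbb R^d\times\mathbb R\mid h\ge0,\ \|t\|_1+h\le1\},$$
whose $2d+1$ vertices are $(\pm e_i,0)$ and $(0,1)$. For $0<\beta\le1/d$ and $s\in\{\pm1\}^d$, the *tip* $y_s=(s/d,\beta)$ lies just outside one facet of $P$. We turn points into columns through
$$\Lambda(t,h)=\big(1,\ d^{-2}(\mathbf 1+t),\ d^{-3}h\big)\in\mathbb R^{d+2},$$
and write $e_*$ for the coordinate vector that carries $h$. The images of vertices and tips are nonnegative, with $\ell_1$ norm in $[1,1+2/d]$.

Every tip sticks out of the pyramid, so the unprojected model has to select them all. Yet they all stick out in the same direction $e_*$.

**Lemma 3.** *(i) The point $\Lambda(y_s)$ is at distance at least $\beta d^{-3}/(1+1/d)$ from the cone generated by the images of the vertices and of the other tips.*

*(ii) Let $A$ be an affine function on $\mathbb R^{d+1}$ with slope $A'$ in the variable $h$. Let $\bar A=\frac1d\sum_pA(p)_+$, where $p$ runs over the vertices of $P$. Then*
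$$\sum_s\big(A(y_s)-\bar A\big)_+\le\beta\,(A')_+ .$$

*Proof.* (i) The function $\langle s,t\rangle+h-1$ equals $\beta$ at $y_s$, and is nonpositive at the vertices and at the other tips. It can be written as $\langle f,\Lambda(t,h)\rangle$ with
$$\|f\|^2\le(d+1)^2+d^5+d^6\le d^6(1+1/d)^2.$$

(ii) We have $A\le\bar A$ at every convex combination of vertices with coefficients at most $1/d$. The point $(s/d,0)$ is such a combination, so $A(y_s)\le\bar A+\beta A'$.

The midpoint of two distinct tips $y_s,y_{s'}$ is also such a combination. Give weight $1/d$ to $(s_ie_i,0)$ when $s_i=s'_i$, and weight $\beta$ to $(0,1)$. Spread the remaining weight, which is at least $1/d-\beta\ge0$, evenly over the vertices $(\pm e_i,0)$ with $s_i\ne s'_i$. Consequently $A(y_s)>\bar A$ for at most one $s$. ∎

We now define the matrix of Theorem 2. Let $g=(1+4/d)\gamma$ and $\beta=gd^4$, so that $\beta\le1/d$ by (5). The map $\Lambda$ occupies $d+2$ coordinates of $\mathbb R^m$. Let $Q$ be the set of the other $q=m-d-2$ coordinates, and let $\zeta$ have entries $\pm1/q$ on $Q$ and $0$ elsewhere. With $R=r+2d+2k+2$ and $\sigma>0$, the columns of $M$ are

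- the basis columns $d^{-1}\Lambda(y_s)+\zeta$, for $r$ distinct sign vectors $s$;
- $R$ copies of $\sigma\Lambda(p)$, for each vertex $p$ of $P$;
- $R$ copies of $\sigma e_i$ and $R$ copies of $-\sigma e_i$, for each $i\in Q$.

Then $n\le2mR$, and the basis columns have weights in $[1,1+2/d]$. Since $(1+1/d)(1+2/d)\le1+4/d$, Lemma 3(i) gives the margin $\gamma$. Taking $X^0=\operatorname{diag}(\mathbf 1_{\mathcal K})$ shows that $M$ is $(\gamma,\epsilon)$-separable when $\sigma$ is small enough.

Define the *price* of a vector $y$, possibly infinite, by
$$\pi_S(y)=\min\Big\{\|c\|_1\ \Big|\ \sum_{i\in Q}c_iSe_i=Sy\Big\}.$$

**Lemma 4.** *Let $S\in\mathbb R^{k,m}$ be any matrix for which $\pi_S(\zeta)$ and $\pi_S(e_*)$ are finite. For all $\sigma,\mu>0$, every optimal solution of (2) satisfies*
$$N(X)\,\big(1-3/d-\pi_S(\zeta)\big)\le g\,\pi_S(e_*).$$

*Proof.* Choose $J\subseteq Q$ such that the $Se_i$, $i\in J$, form a basis of maximum volume of $\operatorname{span}\{Se_i\mid i\in Q\}$. Then $|J|\le k$. By Cramer's rule, every $Se_i$, $i\in Q$, has coordinates in $[-1,1]$ in this basis. Put $x=1$ on $\mathcal K$, on one copy of each $\sigma\Lambda(p)$, and on one copy of each $\pm\sigma e_i$, $i\in J$. This gives a feasible point with zero residual and trace less than $R$.

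An optimal solution therefore has trace less than $R$, so each group of $R$ copies contains a column with $x_i<1$. Lemma 1(iii) gives
$$\varphi(S\Lambda(p))\le1+2/d,\qquad\varphi(\pm Se_i)\le1\quad(i\in Q).$$
By subadditivity, $\varphi(Sy)\le\pi_S(y)$ for all $y$.

Let $A_j(y)=d^{-1}\langle u_j,S\Lambda(y)\rangle$. Then
$$\beta A_j'=g\langle u_j,Se_*\rangle,\qquad\sum_j\bar A_j\le\frac{(2d+1)(1+2/d)}{d^2}\le\frac3d.$$
Suppose that the basis column $l$ with sign vector $s$ has a nonzero row. Then $x_l>0$, and Lemma 1(iii) together with $w_l\ge1$ gives
$$1\le\varphi(b_l)\le\varphi(S\zeta)+\sum_jA_j(y_s)_+\le\pi_S(\zeta)+\frac3d+\sum_j\big(A_j(y_s)-\bar A_j\big)_+ .$$
Sum this over the $N(X)$ such columns. By Lemma 3(ii), the last terms add up to at most $g\,\varphi(Se_*)\le g\,\pi_S(e_*)$. ∎

## 4 Removing the Factor $r^2$ with One Additional Row

In these examples, a basis column is rebuilt from faint columns whose coefficients in $Y$ add up to much more than one. To prevent this, we append the row $w^T$:

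$$\min_{X\in\Omega}\ \tfrac12\left\|\begin{pmatrix}SM\\w^T\end{pmatrix}(I-X)\right\|_F^2+\mu\operatorname{trace}(X). \tag{6}$$

The new row is a penalized form of the sum-to-one constraint used in [12, 14]. For unprojected normalized data, this constraint was noted to improve the error bounds only slightly [15, Rem. 1]. After a projection, it saves a factor $r^2$ in the dimension.

**Theorem 4.** *Let $M$ be $(\gamma,\epsilon)$-separable, $\epsilon'=\|w^T-w^TX^0\|$, $\eta\in(0,1)$ and $L=\ln(4rn/\eta)$. If $S$ is Gaussian with $k\ge128L/\gamma^2$, then with probability at least $1-\eta$, for every $\mu>0$, every optimal solution of (6) satisfies*
$$\operatorname{err}(X)\le\frac{38r\mu}{\gamma^2}+\frac{8\epsilon^2+2\epsilon'^2}{\mu}.$$

*Proof.* Here $b_j=(Sa_j,1)$. Let $v_l$ be the lift of $f_l$ for $E=\operatorname{span}(f_l)$. By (4), (G1) and (G2), outside at most $4rn$ events of probability at most $e^{-L}$ each,
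$$\|v_l\|\le\frac2\gamma,\qquad|\langle v_l,Sa_l\rangle-1|\le\frac14,\qquad\langle v_l,S(a_l-a_i)\rangle\ge\frac12\quad(i\ne l),$$
and $\|S(M-MX^0)\|_F\le2\epsilon$. The vector $\tilde v_l=(2v_l,\ 1-2\langle v_l,Sa_l\rangle)$ then satisfies $\langle\tilde v_l,b_l\rangle=1$, $\langle\tilde v_l,b_i\rangle\le0$ for $i\ne l$, and $\|\tilde v_l\|^2\le19/\gamma^2$. Apply Lemma 2 with $\delta=1$ and $\bar\epsilon^2=4\epsilon^2+\epsilon'^2$. ∎

If the basis columns are nonnegative, the $j$th entry of $w^T-w^TX^0$ is at most $\|(M-MX^0)(:,j)\|_1$ in absolute value. For all matrices of Section 3, $\epsilon'\le2\epsilon$, so (6) recovers their bases when $\epsilon$ is small. This is consistent with Theorem 2(a), because $w$ is not a linear function of signed data.

**Computational cost.** Model (6) has the form treated in [17], with the same set $\Omega$, so their algorithm applies unchanged. An iteration costs $\mathcal O(kn^2+n^2\log n)$ operations. This is $\mathcal O(\gamma^{-2}n^2\log n)$ for the dimension in Theorem 4 and fixed $\eta$.

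## 5 Conclusion and Further Work

For the unnormalized self dictionary model, keeping the basis columns extreme is not enough. In the regime of Section 3.2, a Gaussian projection needs $(2+o(1))r^2\gamma^{-2}\ln n$ rows in the worst case. On signed data, no other data-independent linear map saves more than a factor $\mathcal O(\ln(r/\gamma))$. Keeping the column norms as an additional row removes the factor $r^2$, without having to decide which columns are too faint to keep.

We do not know whether the factor $\ln(r/\gamma)$ in Theorem 2(a) can be removed. Our upper bounds exclude duplicated basis columns, and our lower bounds do not cover projections that depend on the data.

## Appendix A: Proof of Theorem 2

**Part (a).** Fix $S$ and randomize the matrix of Section 3.3. Keep the first $d+1$ coordinates of $\Lambda$ in place, and choose the coordinate of $e_*$ uniformly in the set $I_0$ of the other $m-d-1\ge m/2$ coordinates. Choose the signs of $\zeta$ independently and uniformly.

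Since $\ln m/m$ is decreasing and $m\ge(r/\gamma)^2$, we have $k\le2cm$. For small $c$, this gives $R\le m$, and hence $n\le2m^2$.

*The price of $\zeta$.* Let $\Pi$ be the orthogonal projector of $\mathbb R^Q$ onto the row space of $S(:,Q)$. Then $S\zeta=S\Pi\zeta$ and $\mathbb E\|\Pi\zeta\|^2\le k/q^2$. Therefore
$$\mathbb E\,\pi_S(\zeta)\le\sqrt q\ \mathbb E\|\Pi\zeta\|\le\sqrt{k/q}\le2\sqrt c .$$
For $c\le10^{-4}$, we get $\pi_S(\zeta)\le1/5$ with probability at least $9/10$.

*The price of $e_*$.* We use Alon's theorem [1]. There is an absolute $c_0>0$ such that a real $\ell$-by-$\ell$ matrix with unit diagonal and off-diagonal entries at most $\alpha$ in absolute value, where $1/(2\sqrt\ell)\le\alpha<1/4$, has rank at least $c_0\ln\ell/(\alpha^2\ln(1/\alpha))$.

Let $\alpha=8\gamma/r$, and let $I\subseteq I_0$ be the set of choices for which $\pi_S(e_*)>1/\alpha$. For $i\in I$, the point $\alpha Se_i$ lies outside the convex hull of the $\pm Se_{i'}$, $i'\in I_0\setminus\{i\}$. By separation, there is a vector $v_i$ with $\langle v_i,Se_i\rangle=1$ and $|\langle v_i,Se_{i'}\rangle|\le\alpha$ for all these $i'$.

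The matrix $(\langle v_i,Se_{i'}\rangle)_{i,i'\in I}$ has rank at most $k$. If $|I|\ge|I_0|/10\ge m/20$, then Alon's theorem applies and gives
$$k\ge\frac{c_0\,r^2\ln(m/20)}{64\,\gamma^2\ln(r/\gamma)},$$
which is false for small $c$. So $\pi_S(e_*)\le r/(8\gamma)$ with probability at least $9/10$.

When both price bounds hold, Lemma 4 gives $N(X)\le2g\cdot r/(8\gamma)\le r/2$. For each $S$, this happens with probability at least $4/5$ over the choice of the matrix. Averaging over $S$ yields one matrix for which it happens with probability at least $4/5$ over $S$. ∎

**Part (b).** We need the inradius of a Gaussian polytope with its sharp constant; compare [18].

**(G3)** For $\delta'\in(0,1)$, $q$ large enough and $k\le q^{\delta'/2}$, the convex hull of $q$ independent standard normal vectors in $\mathbb R^k$ contains the centered ball of radius $(1-\delta')\sqrt{2\ln q}$ with probability at least $1-1/q$.

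To see this, note that for large $q$ every halfspace $\{y\mid\langle v,y\rangle\ge(1-\delta')\sqrt{2\ln q}\}$ with $\|v\|=1$ has measure greater than $\theta=q^{-(1-\delta')}$. Halfspaces have VC dimension $k+1$. By the $\varepsilon$-net theorem [6, 7], $\mathcal O(k\theta^{-1}\ln(q/\theta))$ samples meet all halfspaces of measure greater than $\theta$ with probability at least $1-1/q$. This number is at most $q$, and (G3) follows.

Take $\delta'=\delta/10$. Since $k\le2m^{2/C}\ln m$, a large $C$ ensures that (G3) applies to the vectors $\sqrt k\,Se_i$, $i\in Q$, and that $n\le2mR\le m^{1+\delta}$. By (G3) and (G1) with $\lambda=3$, with probability at least $4/5$,
$$\pi_S(y)\le\frac{(\sqrt k+3)\,\|y\|}{(1-\delta')\sqrt{2\ln q}}\qquad\text{for }y\in\{\zeta,e_*\}.$$
Here $\|\zeta\|=q^{-1/2}$. As $C\to\infty$, the quantities $\pi_S(\zeta)$, $1/d$ and $\gamma$ tend to $0$, while $g/\gamma$ and $\ln q/\ln m$ tend to $1$. For large $C$, Lemma 4 therefore gives
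$$N(X)\le(1+\delta)\,\gamma\sqrt{\frac k{2\ln m}}+1=(1+\delta)\,r\sqrt{k/k_*}+1.\qquad∎$$

## Appendix B: Proof of Theorem 3

**The matrix.** Let $g=(1+4/d)\gamma$, $\beta=gd^3$, and
$$\Lambda'(y,z)=\big(\Lambda(y),\ d^{-2}(\mathbf 1+z)\big)\in\mathbb R^{d+4},\qquad z\in\mathbb R^2.$$
The basis consists of

- the $8d+4$ *frame* columns $\Lambda'(p,z)$, where $p$ is a vertex of $P$ and $z\in\{(\pm1,0),(0,\pm1)\}$;
- $r-8d-4$ distinct *tip* columns $\Lambda'(y_s,0)$.

For each $i$ in the set $Q$ of the other $q=m-d-4$ coordinates, we add $r+1$ copies of $\sigma e_i$. We choose $\sigma$ so that these columns have total Frobenius norm $\epsilon$. For large $C$ we have $n\le m^{1+\delta}$.

The basis columns have $\ell_1$ norm in $[1,1+2/d]$ and Euclidean norm in $[1,1+d^{-2}]$. The tips have margin $\gamma$ by Lemma 3(i). For a frame column $l$ given by $(p,z_0)$, the function $\langle p,y\rangle+\langle z_0,z\rangle-1$ equals $1$ at $(p,z_0)$ and is nonpositive at the other basis points. It is represented by a vector $f'_l\in\mathbb R^{d+4}$ with $\|f'_l\|\le2d^3$. The frame columns thus have margin at least $1/(2d^4)\ge\gamma$, and $M$ is $(\gamma,\epsilon)$-separable.

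**The events.** Let $E=\mathbb R^{d+4}$, and let $\mathcal V$ consist of the lifts of the $f'_l$ and of the first coordinate vector. For large $C$, the following hold together with probability at least $4/5$.

1. By (G1), the singular values of $S$ on $E$ lie within $\delta/10$ of $1$, and $\|Se_i\|\le2$ for $i\in Q$.
2. By (G2), $\|v\|\le3d^3$ and $|\langle v,Se_i\rangle|\le6d^3\sqrt{\ln m/k}$ for $v\in\mathcal V$ and $i\in Q$.
3. By (G3), $gSe_*=\sum_{i\in Q}c_iSe_i$ with $c\ge0$ and
$$T:=\sum_ic_i\le(1+\delta/2)\,r\sqrt{k/k_*}\le2\gamma\sqrt{k/\ln m}.$$
4. By Gaussian concentration, each $\|SM(:,j)\|_1$ is within a factor $1\pm d^{-2}$ of $\sqrt{2k/\pi}\,\|M(:,j)\|$.

The set $\Omega$ depends only on the ratios of the weights. For both choices of weights, we may therefore assume that $w_j\in[1,1+2/d]$ on $\mathcal K$ and $w_j/\sigma\in[1,1+2/d]$ elsewhere. Let $X$ be optimal.

**Step 1: the trace is small.** Comparison with $X^0=\operatorname{diag}(\mathbf 1_{\mathcal K})$ gives $\operatorname{trace}(X)\le r+2\epsilon^2/\mu<r+1$. We claim that also
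$$\operatorname{trace}(X)\le8d+5+2T.$$
This is clear if $T>r/2$. Otherwise, put $x=1$ on the frame, $x=0$ on the tips, and $x=2c_i/(r+1)\le1$ on each copy of $\sigma e_i$. Each tip column equals $ge_*$ plus an average of $2d$ frame columns, so this diagonal allows an exact representation of its projection. The columns outside $\mathcal K$ leave a squared residual of at most $4\epsilon^2$. Comparison with this feasible point proves the claim.

**Step 2: each basis column saturates at most one frame constraint.** For $j\in\mathcal K$ and $v\in\mathcal V$, Lemma 1(i) and Step 1 give
$$|\langle v,\rho_j\rangle|+\sum_{i\notin\mathcal K}Y_{ij}|\langle v,b_i\rangle|\le3d^3\sqrt\mu+(9d+2T)\,6d^3\sqrt{\frac{\ln m}k}\le\frac{57}{\sqrt C}+24d^3\gamma\le\frac1{10}.$$
Take $j=l$ in the frame and $v$ the lift of $f'_l$. This gives $(1-x_l)/w_l\le0.1$, so $x_l\ge0.88$. Now take any $j\in\mathcal K$ and $v$ the lift of the first coordinate vector. This gives $\sum_{i\in\mathcal K}Y_{ij}/w_i\le1.1$, so $\sum_{i\in\mathcal K}Y_{ij}\le1.32$. Hence $Y_{lj}=x_l$ for at most one frame column $l$.

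**Step 3: counting the tips.** Fix $j\in\mathcal K$. By Step 2 and Lemma 1(ii), the affine function $\langle u_j,S\Lambda'(y,z)\rangle$ is positive at no more than one frame point. Each $(p,0)$ is the midpoint of two disjoint pairs of frame points. So $A_j(y)=\langle u_j,S\Lambda'(y,0)\rangle$ is nonpositive at every vertex of $P$, that is, $\bar A_j=0$.

Since $\operatorname{trace}(X)<r+1$, some copy of each $\sigma e_i$ has diagonal entry less than $1$. Lemma 1(iii) then gives $\varphi(Se_i)\le1+2/d$. By Lemma 3(ii),
$$\sum_{l\text{ tip}}\ \sum_{j\in\mathcal K}\langle u_j,b_l\rangle_+\le\sum_{j\in\mathcal K}\langle u_j,gSe_*\rangle_+\le\varphi(gSe_*)\le(1+2/d)\,T .$$

For $j\notin\mathcal K$, setting the off-diagonal entries of $Y(:,j)$ to zero is feasible. Hence $\|\rho_j\|\le\|b_j\|\le2$ and $\|u_j\|\le3\sigma^2/\mu$. As $\|b_l\|\le2$, these columns contribute at most $6\epsilon^2/\mu\le6/C$ to $\varphi(b_l)$.

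A tip with a nonzero row has $\varphi(b_l)\ge1$. The number of such tips is therefore at most
$$\frac{(1+2/d)\,T}{1-6/C}\le(1+\delta)\,r\sqrt{k/k_*}$$
for large $C$. Adding the $8d+4$ frame columns completes the proof. ∎
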